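\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dep}{\mathop{=\!}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\im}{\mathsf{im}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{Finite Implication of Functional, Inclusion, and Marginal Distribution Dependencies Does Not Depend on the Additivity of Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare finite probability distributions with relations and nonadditive measures as models of functional dependencies, marginal identities, and marginal distribution equivalences of arbitrary arity. Assign arbitrary values to the subsets of a finite relation, requiring only that no nonempty set gets the value of the empty set. We show that some finite probability distribution satisfies exactly the same dependencies of these three kinds. Their finite implication problem is therefore the same for distributions, relations, possibility measures, and relations annotated with any nontrivial positive commutative monoid. In particular, implication for functional dependencies and marginal identities can be simulated by replacing each marginal identity with two inclusion dependencies, as Hirvonen showed in the unary case. If the values increase strictly with the sets, the distribution can be chosen to agree also on all inclusion dependencies, and on frontier-guarded rules and conjunctive queries up to any given size. For these constraints, the only property of finite probability that affects implication is strict monotonicity, which amounts to a cycle rule for events. We show that strictness cannot be omitted, and that additivity does affect implication when relational independence atoms are allowed as premises.
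\end{abstract}

\section{Introduction}

Many dependency notions have both a relational and a probabilistic form. Of two tuples of variables in a relation, we can say that they take the same values, or equally many values. In a probability distribution, we can say that they have the same distribution, or the same distribution up to a renaming of values. The last two statements are called \emph{marginal identity} and \emph{marginal distribution equivalence} \cite{durand,facets}. This paper determines what probabilities contribute to reasoning about these statements in the presence of functional and inclusion dependencies.

The \emph{finite implication problem} asks whether every finite model of a set $\Sigma$ of dependencies satisfies a further dependency $\sigma$. Hirvonen \cite{hirvonen} axiomatized it for functional dependencies together with unary marginal identities and unary marginal distribution equivalences, using cycle rules like those of Cosmadakis, Kanellakis, and Vardi \cite{ckv}. By comparing derivations, she also showed that implication for functional dependencies and unary marginal identities is unchanged when each marginal identity is replaced with two opposite inclusion dependencies. She left the nonunary case open and cautioned against predicting it from relational results. There is good reason for caution: marginal identities are linear equations on the probabilities of the rows, and a relation with the right projections often admits no positive solution.

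We show that the simulation nevertheless holds in every arity, as a special case of a theorem about arbitrary measures of uncertainty. A \emph{valued team} is a finite relation with a function $\mu$ on its subsets that distinguishes the empty set from all the others. It is \emph{strict} if $\mu$ is strictly monotone. In Section~\ref{sec:main}, we prove that every valued team has a probabilistic counterpart with exactly the same functional dependencies, marginal identities, and marginal distribution equivalences. For a strict valued team, the counterpart can also be given the same inclusion dependencies, and the same frontier-guarded rules and conjunctive queries up to a prescribed size. Section~\ref{sec:simulation} derives the simulation and the existence of Armstrong relations. In Section~\ref{sec:ind}, we allow inclusion dependencies and frontier-guarded rules as premises. Probabilities then do yield new consequences, and all of them follow from strict monotonicity. We also show that this fails when relational independence atoms are added.

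How implication depends on the measure has been studied for additive measures with values in a semiring or a monoid. The axioms for marginal identity alone \cite{hv} are complete over positive semirings \cite{hannula}. Hirvonen \cite{semirings} extended her axiomatization to additively cancellative positive semirings, still for unary marginal atoms. Hannula, Ismikhanov, and Virtema \cite{hiv} showed that the axioms for weighted inclusion dependencies, without functional dependencies, depend on whether the monoid is weakly cancellative. These results rest on complete axiomatizations. For our full class there is no effective one, since finite implication for functional and inclusion dependencies is not recursively enumerable \cite{cv,mitchell}. We therefore transform models instead of derivations. This also lets us drop additivity, in the spirit of the plausibility measures of Friedman and Halpern \cite{fh}. The outcome contrasts with the theory of comparative probability, where even de Finetti's axioms do not guarantee a representing probability measure \cite{kps}. The difference is that we may enlarge the sample space.

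We use the terminology of team semantics, as in \cite{hirvonen}. The construction relies on two theorems about partial symmetries, which we quote without proof: the theorem of Herwig and Lascar \cite{hl}, and the solution of the finite $F$-inverse cover problem by Auinger, Bitterlich, and Otto \cite{abo}, which builds on \cite{otto}. The second controls how the copies of a structure overlap in a symmetric extension. That such control keeps a partial operation well defined has been observed for partial Steiner triple systems in \cite{steiner}. We also borrow three older ideas. Gr\"adel \cite{gradel} used symmetric extensions to obtain finite models of guarded sentences, Chan and Yeung \cite{cy} obtained random variables from finite groups, and Wong, Yao, Bollmann, and B\"urger \cite{wong} represented strictly monotone orders of events by belief functions.

\section{Preliminaries}

Fix variables $D=\{x_1,\dots,x_d\}$, where $d\geq 1$. A \emph{team} $X$ is a nonempty set of assignments $s\colon D\to V$, also called rows, where $V$ is a finite set of values. The set $V$ may depend on the team, and we always assume that $0,1\in V$. We identify $X$ with a subset of $V^d$. For a tuple $\bar x$ of variables, possibly empty or with repetitions, let
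\[
X(\bar x)=\{s(\bar x)\mid s\in X\}\quad\text{and}\quad[\bar x\in Z]=\{s\in X\mid s(\bar x)\in Z\}.
\]
Subsets of $X$ are called \emph{events}.

\begin{definition}
A \emph{valued team} is a pair $\X=(X,\mu)$, where $X$ is a team and the \emph{valuation} $\mu$ is a function from the events onto a set $L$ such that $\mu(E)\neq\mu(\emptyset)$ whenever $E\neq\emptyset$. It is \emph{strict} if $L$ can be partially ordered so that $E\subsetneq F$ implies $\mu(E)<\mu(F)$.
\end{definition}

Functional dependencies (FDs), inclusion dependencies (INDs), marginal identities (MIs), and marginal distribution equivalences (MDEs) are interpreted as follows. In (ii) and (iii), the two tuples have the same length.
\begin{itemize}
\item[(i)] $\X\models\dep(\bar x,\bar y)$ iff any two rows that agree on $\bar x$ agree on $\bar y$. We write $\dep(\bar y)$ if $\bar x$ is empty.
\item[(ii)] $\X\models\bar x\subseteq\bar y$ iff $X(\bar x)\subseteq X(\bar y)$.
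\item[(iii)] $\X\models\bar x\approx\bar y$ iff $\mu[\bar x\in Z]=\mu[\bar y\in Z]$ for all $Z\subseteq V^{|\bar x|}$.
\item[(iv)] $\X\models\bar x\approx^*\bar y$ iff there is a bijection $\gamma\colon X(\bar x)\to X(\bar y)$ such that $\mu[\bar x\in Z]=\mu[\bar y\in\gamma(Z)]$ for all $Z\subseteq X(\bar x)$.
\end{itemize}
Taking singletons for $Z$ shows that $\X\models\bar x\approx\bar y$ implies $X(\bar x)=X(\bar y)$.

\begin{example}\label{ex:classes}
In a \emph{probabilistic team}, the rows have positive weights that sum to one, and $\mu(E)$ is the total weight of $E$. Such a team is strict. By additivity, it suffices to consider singletons in (iii) and (iv), so these are the usual definitions.

A \emph{relation} is a team with $\mu(\emptyset)=0$ and $\mu(E)=1$ otherwise. Here $\bar x\approx\bar y$ means $X(\bar x)=X(\bar y)$, and $\bar x\approx^*\bar y$ means $|X(\bar x)|=|X(\bar y)|$.

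Let $K$ be a nontrivial commutative monoid that is \emph{positive}, i.e., $k+l=0$ implies $k=l=0$. In a \emph{$K$-team}, the rows have nonzero weights from $K$, and $\mu(E)$ is their sum over $E$. The monoid $([0,1],\max)$ gives possibility measures. Belief functions and lower probabilities that are positive on nonempty events are valuations that need not come from weights on the rows.
\end{example}

\begin{example}
The relation $X$ in Table~\ref{tab} satisfies $x\approx y$ but not $\dep(x,y)$. No choice of probabilities for its rows retains both facts, because $x\approx y$ forces the row $01$ to have probability zero. The uniform distribution on the larger team $Y$, however, satisfies exactly the same FDs, MIs, and MDEs as the relation $X$.
\end{example}

\begin{table}[h]
\centering
\caption{A relation $X$ and the support $Y$ of a probabilistic counterpart.}\label{tab}
\begin{tabular}{cl}
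\toprule
team & values of $xy$\\
\midrule
$X$ & $00,\ 01,\ 11$\\
$Y$ & $00,\ 01,\ 11,\ 12,\ 22,\ 20$\\
\bottomrule
\end{tabular}
\end{table}

We also consider more general relational constraints. Let $R$ be a $d$-ary relation symbol. A \emph{rule} is a first-order sentence $\forall\bar\xi(\alpha\to\beta)$, where $\alpha$ is a conjunction of $R$-atoms that contains all of $\bar\xi$, and $\beta$ is built from $R$-atoms, equalities, and $\bot$ using $\wedge$, $\vee$, and $\exists$. Values may occur as constants. A team $X$ satisfies the rule if the structure $(V,X)$ does, where $V$ is taken to include the constants; further enlarging $V$ makes no difference. The \emph{size} of a rule is its number of $R$-atoms.

A rule is \emph{frontier-guarded} (cf.\ \cite{baget}) if $\beta$ contains no disjunction and its free variables, if any, all occur in one atom of $\alpha$. Every IND is a frontier-guarded rule of size two, and every FD is a rule. All embedded dependencies are rules. So is the statement ``if the team contains these rows, then this union of conjunctive queries has this answer'', and hence implication of rules includes open-world query answering.

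For a finite set $\Sigma\cup\{\sigma\}$ of atoms and rules and a class $\mathcal C$ of valued teams, we write $\Sigma\models_{\mathcal C}\sigma$ if every member of $\mathcal C$ that satisfies $\Sigma$ satisfies $\sigma$. When $\mathcal C$ is the class of probabilistic teams, we write $\Sigma\models\sigma$. All teams are finite.

\section{Probabilistic counterparts for valued teams}\label{sec:main}

A team $Y$ is \emph{uniform} if, for each tuple $\bar x$, all members of $Y(\bar x)$ occur in equally many rows. This section proves the following theorem.

\begin{theorem}\label{thm:main}
Let $\X=(X,\mu)$ be a valued team with values in $V$.
\begin{itemize}
\item[(i)] There is a uniform team $Y$ such that the uniform distribution on $Y$ satisfies exactly the same FDs, MIs, and MDEs as $\X$.
\item[(ii)] Suppose that $\X$ is strict, and let $N\geq 2$. There is a probabilistic team $\Y$ with rational weights and support $Y\supseteq X$ that satisfies exactly the same FDs, INDs, MIs, and MDEs as $\X$. Moreover, among the rules of size at most $N$ with constants from $V$, the team $Y$ satisfies every frontier-guarded rule that $X$ satisfies, and violates every rule that $X$ violates.
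\end{itemize}
\end{theorem}

The idea is to use entire columns of $X$ as new values. A marginal identity is then a partial symmetry of the set of columns. We extend these partial symmetries to the action of a finite group, and apply a random group element to the columns of the variables. For part (ii), we occasionally restrict the columns to a random event first. The sets $V$ and $L$ are fixed throughout the section.

\subsection{Blocks and profiles}

A \emph{column} over a finite nonempty set $E$ is a function $a\colon E\to V$. Constant columns are identified with their values. For a $k$-tuple $\bar a$ of columns over $E$, where $k\geq 0$, let $\im(\bar a)=\{\bar a(s)\mid s\in E\}\subseteq V^k$. If $\varphi$ is a function into $V$ defined on $\im(\bar a)$, then $\varphi(\bar a)$ denotes the column $\varphi\circ\bar a$. We write $\gen{\bar a}$ for the set of all these columns. Note that $V\subseteq\gen{\bar a}$, and that $\varphi\mapsto\varphi(\bar a)$ is a bijection from $V^{\im(\bar a)}$ onto $\gen{\bar a}$.

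\begin{definition}
A \emph{block} is a pair $(E,\chi)$, where $E$ is a finite nonempty set and $\chi$ assigns a \emph{color} from $L$ to each nonconstant column over $E$. In a family of blocks, different blocks are regarded as sharing the constant columns and no others. A tuple of columns is \emph{local} if it lies in one block.

The \emph{profile} of a local tuple $\bar a$ from $(E,\chi)$ is the block $(\im(\bar a),\chi')$, where $\chi'(\varphi)=\chi(\varphi(\bar a))$. For local tuples, we write $\bar a\simeq\bar b$ if some tuple $\bar c$ with $\gen{\bar c}=\gen{\bar a}$ has the same profile as $\bar b$.
\end{definition}

If $\bar a$ and $\bar b$ have the same profile, then
\[
p_{\bar a,\bar b}\colon\gen{\bar a}\to\gen{\bar b},\qquad\varphi(\bar a)\mapsto\varphi(\bar b),
\]
is a bijection that preserves the profiles of all tuples. Conversely, a map $p$ on $\gen{\bar a}$ that preserves profiles satisfies
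\begin{equation}\label{eq:commute}
p(\varphi(\bar a))=\varphi(p(\bar a)),
\end{equation}
because it preserves the image of the tuple $\bar a\,\varphi(\bar a)$. Thus $\bar a\simeq\bar b$ iff there is a profile-preserving bijection between $\gen{\bar a}$ and $\gen{\bar b}$. In a finite family of blocks, $\simeq$ is therefore an equivalence relation with finitely many classes.

The \emph{top block} of $\X$ is $t=(X,\chi_\mu)$, where $\chi_\mu(a)=\mu(a^{-1}(0))$. Every variable is a column over $X$, and the definitions of the atoms apply verbatim to arbitrary columns over $X$.

\begin{lemma}\label{lem:top}
For columns of the top block, the following hold:
\begin{itemize}
\item[(i)] $\X\models\dep(\bar a,b)$ iff $b\in\gen{\bar a}$.
\item[(ii)] $\X\models\bar a\approx\bar b$ iff $\bar a$ and $\bar b$ have the same profile.
\item[(iii)] $\X\models\bar a\approx^*\bar b$ iff $\bar a\simeq\bar b$.
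\end{itemize}
\end{lemma}

\begin{proof}
Item (i) is immediate. In (ii), both sides imply $\im(\bar a)=\im(\bar b)$, so assume this. We have $\chi_\mu(\varphi(\bar a))=\mu[\bar a\in\varphi^{-1}(0)]$, and likewise for $\bar b$. Hence the MI implies that the profiles are equal. Conversely, every nonempty proper subset of the common image is $\varphi^{-1}(0)$ for a nonconstant $\varphi$, and the other two subsets give the events $\emptyset$ and $X$ on both sides.

For (iii), the tuples $\bar c$ with $\gen{\bar c}=\gen{\bar a}$ and $\im(\bar c)=\im(\bar b)$ are exactly the tuples $\gamma\circ\bar a$ for bijections $\gamma\colon\im(\bar a)\to\im(\bar b)$. Such a $\gamma$ witnesses $\bar a\approx^*\bar b$ iff $\X\models\gamma\circ\bar a\approx\bar b$. Now apply (ii).
\end{proof}

\subsection{Extending partial symmetries}

We state the two results that we use. The first is the existence of finite $F$-inverse covers, in the form with premorphisms in which it is proved in \cite[Section 2]{abo}. For partial maps, $p\subseteq q$ means that $q$ extends $p$.

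\begin{theorem}[Auinger, Bitterlich, and Otto]\label{thm:abo}
Let $M$ be a set of partial bijections of a finite set that contains the identity and is closed under composition and inverses. There are a finite group $H$ and a map $\psi\colon H\to M$ such that
\[
\psi(1)=\mathrm{id},\qquad\psi(h^{-1})=\psi(h)^{-1},\qquad\psi(h)\psi(h')\subseteq\psi(hh'),
\]
and every $p\in M$ satisfies $p\subseteq\psi(h)$ for some $h\in H$.
\end{theorem}

For a set $\mathcal T$ of structures, a structure is \emph{$\mathcal T$-free} if no member of $\mathcal T$ has a homomorphism into it.

\begin{theorem}[Herwig and Lascar {\cite[Theorem 3.2]{hl}}]\label{thm:hl}
Let $\mathcal T$ be a finite set of finite structures in a finite relational signature. Let $A$ be a finite substructure of a $\mathcal T$-free structure $U$, and let $M$ be a set of partial automorphisms of $A$, each of which extends to an automorphism of $U$. Then $A$ is a substructure of a finite $\mathcal T$-free structure $B_0$ such that every member of $M$ extends to an automorphism of $B_0$.
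\end{theorem}

The next lemma collects the properties of the group action that we need. Groups act on tuples coordinatewise.

\begin{lemma}\label{lem:group}
Let $A_0$ be the set of columns of a finite nonempty family of blocks, and let $N\geq 1$. There is a finite group $H$ acting on a finite set $B\supseteq A_0$ such that the following hold for local tuples from $A_0$.
\begin{itemize}
\item[(i)] The tuples $\bar a$ and $\bar b$ lie in the same orbit iff they have the same profile. If $h\bar a=\bar b$, then $h\varphi(\bar a)=\varphi(\bar b)$ for all $\varphi$. In particular, $H$ fixes $V$ pointwise.
\item[(ii)] If $\bar ab$ is local and $b\notin\gen{\bar a}$, then some $h\in H$ fixes $\bar a$ and moves $b$.
\item[(iii)] The orbits of $\bar a$ and $\bar b$ have the same size iff $\bar a\simeq\bar b$.
\item[(iv)] Let $\bar a_1,\dots,\bar a_n$ be local $d$-tuples, where $1\leq n\leq N$. Let $h_1,\dots,h_n\in H$ and $\bar v\in\im(\bar a_1)$. There is a map $f\colon B\to V$ that fixes $V$ pointwise and satisfies $f(h_1\bar a_1)=\bar v$ and $f(h_j\bar a_j)\in\im(\bar a_j)$ for all $j$.
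\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: auxiliary blocks.} These blocks are needed only for (iii). Choose representatives $\bar b_1,\dots,\bar b_\ell$ of the $\simeq$-classes in $A_0$, in nondecreasing order of $|\gen{\bar b_j}|$, with $\bar b_1$ the empty tuple. A tuple from $\gen{\bar b_i}$ can have the profile of $\bar b_j$ only if $j\leq i$. Indeed, it generates either a smaller set, in which case $j<i$, or all of $\gen{\bar b_i}$, in which case $j=i$.

Call a local tuple \emph{marked} if it has the profile of some $\bar b_j$ with $j\geq 2$. It then has a nonconstant entry, so it lies in a unique block. For each marked tuple $\bar c$ with the profile of $\bar b_j$, add a new block that is a copy of the profile of $\bar b_{j-1}$. Let $\bar c^{\,-}$ be the tuple of coordinate projections of this block. It generates the new block and has the profile of $\bar b_{j-1}$. Repeat the procedure for the marked tuples of the new blocks. The index $j$ decreases each time, so the process ends. Regarding the new block as a child of the block of $\bar c$, we obtain a finite forest of blocks. Let $A$ be its set of columns.

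\emph{Step 2: partial symmetries.} A set $C\subseteq A$ is \emph{closed} if it includes $\gen{\bar c}$ for every local tuple $\bar c$ from $C$, and contains the entries of $\bar c^{\,-}$ for every marked tuple $\bar c$ from $C$. Let $M$ consist of the bijections $p$ between closed sets such that
\begin{itemize}
\item[(a)] a tuple $\bar c$ from the domain is local iff $p(\bar c)$ is, and then the two have the same profile;
\item[(b)] $p(\bar c^{\,-})=p(\bar c)^-$ for every marked tuple $\bar c$ from the domain.
\end{itemize}
Intersections of closed sets are closed. By \eqref{eq:commute} and (b), members of $M$ map closed subsets of their domains onto closed sets. Hence $M$ is closed under composition and inverses. It also contains the identity map of every closed set.

For a local tuple $\bar a$, let $\cl(\bar a)$ consist of $\gen{\bar a}$, the columns of the blocks added for marked tuples from $\gen{\bar a}$, and the columns of all descendants of those blocks. This set is closed, and it meets any block that contains $\bar a$ exactly in $\gen{\bar a}$.

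If $\bar a$ and $\bar b$ have the same profile, then $p=p_{\bar a,\bar b}$ extends to a member of $M$ from $\cl(\bar a)$ onto $\cl(\bar b)$. To see this, proceed down the forest: once $p$ is defined on a marked tuple $\bar c$, define it on the block added for $\bar c$ by $\varphi(\bar c^{\,-})\mapsto\varphi(p(\bar c)^-)$. Distinct blocks are sent to distinct blocks, so the result is a bijection that satisfies (a) and (b).

\emph{Step 3: a relational extension.} Let $\Omega$ be the product of $\mathbb N$ and the underlying sets of all blocks, and let $U=V^\Omega$. Composing each column with the projection onto the underlying set of its block identifies $A$ with a subset of $U$. We equip $U$ with the unary relations $\{v\}$ for $v\in V$, and with the $d$-ary relations
\[
R_Z=\{\bar u\in U^d\mid\im(\bar u)=Z\}\quad\text{for }Z\subseteq V^d.
\]

Every $p\in M$ extends to an automorphism of $U$. Indeed, list the nonconstant columns in the domain of $p$ as a tuple $\bar c$, grouped by blocks. As a function on $\Omega$, its image is the product of the images of the groups. By (a), the tuple $p(\bar c)$ has the same image. All nonempty fibers of both tuples are countably infinite, so $p(\bar c)=\bar c\circ\tau$ for some permutation $\tau$ of $\Omega$. The automorphism $u\mapsto u\circ\tau$ extends $p$.

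Let $\mathcal T$ contain, up to isomorphism, all structures with at most $Nd$ elements that have no homomorphism into $U$. Theorem~\ref{thm:hl} gives a finite structure $B_0\supseteq A$ in which all members of $M$ extend to automorphisms. Since $B_0$ is $\mathcal T$-free, each of its substructures with at most $Nd$ elements has a homomorphism into $U$.

\emph{Step 4: the group.} Let $A'$ be a disjoint copy of $A$. Consider the triples $(p,q,r)$, where $p\in M$, $q\supseteq p$ is an automorphism of $B_0$, and $r\supseteq p$ is a permutation of $A\cup A'$. View them as partial bijections of the disjoint union of $A$, $B_0$, and $A\cup A'$. Theorem~\ref{thm:abo} applies to this set of triples, and gives $H$ and $\psi(h)=(p_h,q_h,r_h)$. Because the maps $q_h$ are total, $h\mapsto q_h$ is a homomorphism.

Every $p\in M$ equals some $p_h$. Indeed, choose a triple $(p,q,r)$ in which $r$ sends all elements of $A$ outside the domain of $p$ into $A'$. If $(p,q,r)\subseteq\psi(h)$, then $p\subseteq p_h\subseteq r$. The range of $p_h$ lies in $A$, so $p_h=p$.

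Define $(h,a)\sim(h',a')$ on $H\times A$ iff $p_{h'^{-1}h}(a)=a'$. The three displayed properties of $\psi$ make $\sim$ an equivalence relation. Let $B$ be the quotient, on which $H$ acts by left multiplication in the first coordinate. (This is the standard globalization of a partial action \cite{kl}.) Identifying $a\in A$ with the class of $(1,a)$, we have
\begin{equation}\label{eq:trace}
ha=a'\iff p_h(a)=a'\qquad\text{for all }a,a'\in A.
\end{equation}
Since $p_h\subseteq q_h$, the formula $\kappa(ha)=q_h(a)$ gives a well-defined map $\kappa\colon B\to B_0$.

\emph{Step 5: the four properties.}
\begin{itemize}
\item[(i)] Let $\bar a,\bar b$ be any local tuples from $A$. By \eqref{eq:trace}, they lie in the same orbit iff a member of $M$ maps $\bar a$ to $\bar b$. By Step 2, this happens iff they have the same profile. The second claim follows from \eqref{eq:commute} and \eqref{eq:trace}, and the third is its special case for empty tuples.

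\item[(ii)] Choose $h$ such that $p_h$ is the identity map of $\cl(\bar a)$. It fixes $\bar a$. Since $b\notin\cl(\bar a)$, it moves $b$ by \eqref{eq:trace}.

\item[(iii)] By (i), tuples that generate the same set have the same stabilizer, so $\simeq$-equivalent tuples have orbits of the same size. Now let $j\geq 2$. By (b), the stabilizer of $\bar b_j$ is contained in that of $\bar b_j^{\,-}$. The containment is proper: if $p_h$ is the identity map of $\cl(\bar b_j^{\,-})$, then $h$ moves the nonconstant entries of $\bar b_j$. Since $\bar b_j^{\,-}$ lies in the orbit of $\bar b_{j-1}$, the orbits of $\bar b_1,\dots,\bar b_\ell$ have strictly increasing sizes.

\item[(iv)] The tuple $\kappa(h_j\bar a_j)=q_{h_j}(\bar a_j)$ belongs to the relation $R_{\im(\bar a_j)}$ of $B_0$. Let $g$ be a homomorphism into $U$ from the substructure formed by the entries of these $n$ tuples. Then $g(\kappa(h_j\bar a_j))$ has image $\im(\bar a_j)$. Choose $\omega\in\Omega$ at which $g(\kappa(h_1\bar a_1))$ takes the value $\bar v$. For each entry $b$ of a tuple $h_j\bar a_j$, set $f(b)=g(\kappa(b))(\omega)$. If such an entry lies in $V$, then $f(b)=b$, because $g$ preserves the unary relations. Extend $f$ by the identity on $V$, and arbitrarily elsewhere.\qedhere
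\end{itemize}
\end{proof}

\subsection{Construction of the team}

We now take the family of all blocks $(E,\chi)$ with $\emptyset\neq E\subseteq X$, and let $H$ and $B$ be given by Lemma~\ref{lem:group}. For part (i) of the theorem, the choice of $N$ does not matter. If $a$ is a column over $X$ and $i=(E,\chi)$, then $a^i$ denotes the restriction of $a$ to $E$, viewed as a column of the block $i$.

When $\X$ is strict, we define a distribution on the events. Choose a strictly increasing map $\rho\colon L\to\mathbb N$. Let $m(\emptyset)=0$, and let $m(E)=2^{|X|\rho(\mu(E))}$ for $E\neq\emptyset$. Then $m(E)$ depends only on $\mu(E)$. Set
\[
w(E)=\frac{1}{m(X)}\sum_{F\subseteq E}(-1)^{|E\setminus F|}\,m(F).
\]
A nonempty event $E$ has fewer than $2^{|X|}$ proper subsets $F$, and each satisfies $m(F)\leq 2^{-|X|}m(E)$. Hence $w(E)>0$. By M\"obius inversion,
\begin{equation}\label{eq:moebius}
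\sum_{E\subseteq F}w(E)=\frac{m(F)}{m(X)}.
\end{equation}
In particular, $w$ is a probability distribution on the nonempty events.

\begin{definition}\label{def:team}
Let $\varepsilon=0$ for part (i) of Theorem~\ref{thm:main}, and let $\varepsilon=1/(3|H|^2)$ for part (ii). Choose a random block $i$ as follows.
\begin{itemize}
\item[(a)] With probability $1-\varepsilon$, take the top block $t$.
\item[(b)] With probability $\varepsilon$, choose $E$ according to $w$, and color the nonconstant columns over $E$ independently and uniformly.
\end{itemize}
Independently, choose $h\in H$ uniformly. Each column $a$ over $X$ gives a random element $ha^i$ of $B$. We let $\Y$ be the distribution of $(hx_1^i,\dots,hx_d^i)$ on its support $Y\subseteq B^d$.
\end{definition}

Case (a) ensures that false atoms remain false. Case (b) supplies the rows required by inclusion dependencies, and the next lemma shows that it does so without destroying any marginal identity.

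\begin{lemma}\label{lem:mi}
If $\bar a,\bar b$ are tuples of columns over $X$ and $\X\models\bar a\approx\bar b$, then $h\bar a^i$ and $h\bar b^i$ have the same distribution.
\end{lemma}

\begin{proof}
Given $i$, the tuple $h\bar a^i$ is uniformly distributed on the orbit of $\bar a^i$. This orbit depends only on the profile of $\bar a^i$, by Lemma~\ref{lem:group}(i). It thus suffices to show that the profiles of $\bar a^i$ and $\bar b^i$ have the same distribution. In case (a), they are equal by Lemma~\ref{lem:top}(ii).

In case (b), we have $\im(\bar a^i)\subseteq Z$ iff $E\subseteq[\bar a\in Z]$. By \eqref{eq:moebius}, this has probability $m[\bar a\in Z]/m(X)$. Since $\mu[\bar a\in Z]=\mu[\bar b\in Z]$, the probability is the same for $\bar b$. These probabilities, for all $Z$, determine the distribution of the image, so $\im(\bar a^i)$ and $\im(\bar b^i)$ have the same distribution. Given $E$, distinct nonconstant functions $\varphi$ on $\im(\bar a^i)$ give distinct nonconstant columns $\varphi(\bar a^i)$. The coloring in the profile of $\bar a^i$ is therefore uniformly distributed given the image. The same is true of $\bar b^i$.
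\end{proof}

\begin{lemma}\label{lem:atoms}
The teams $\X$ and $\Y$ satisfy the same FDs, MIs, and MDEs.
\end{lemma}

\begin{proof}
\emph{FDs.} Suppose that $\X\models\dep(\bar a,b)$ for columns over $X$, say $b=\varphi(\bar a)$. Then $b^i=\varphi(\bar a^i)$ for every $i$. If $h\bar a^i=h'\bar a^{i'}$, then Lemma~\ref{lem:group}(i), applied to $h'^{-1}h$, gives $hb^i=h'b^{i'}$. Thus $h\bar a^i$ determines $hb^i$. In particular, $\Y$ satisfies the FDs of $\X$. If $\X\not\models\dep(\bar x,y)$, then by Lemma~\ref{lem:group}(ii) some $h$ fixes $\bar x^t$ and moves $y^t$. The two rows obtained from the top block with the group elements $1$ and $h$ violate the FD.

\emph{MIs.} True MIs are preserved by Lemma~\ref{lem:mi}. If $\X\not\models\bar x\approx\bar y$, then $\bar x^t$ and $\bar y^t$ have different profiles, and hence disjoint orbits. In $\Y$, the orbit of $\bar x^t$ has probability at least $1-\varepsilon$ for $\bar x$, and at most $\varepsilon$ for $\bar y$. Since $\varepsilon<1/2$, the MI fails in $\Y$.

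\emph{MDEs.} Suppose that $\X\models\bar x\approx^*\bar y$. By Lemma~\ref{lem:top}, there is a tuple $\bar c$ with $\gen{\bar c}=\gen{\bar x}$ and $\X\models\bar c\approx\bar y$. By the argument for FDs, $h\bar x^i$ and $h\bar c^i$ determine each other. By Lemma~\ref{lem:mi}, $h\bar c^i$ and $h\bar y^i$ have the same distribution. Hence $\Y\models\bar x\approx^*\bar y$.

Suppose that $\X\not\models\bar x\approx^*\bar y$. By Lemmas~\ref{lem:top}(iii) and~\ref{lem:group}(iii), the orbits of $\bar x^t$ and $\bar y^t$ have different sizes $n$ and $n'$, say $n<n'\leq|H|$. In $\Y$, some value of $\bar x$ has probability at least $(1-\varepsilon)/n$, whereas every value of $\bar y$ has probability at most $(1-\varepsilon)/n'+\varepsilon$. The first number is larger, because $(1-\varepsilon)/|H|^2>\varepsilon$. Hence the MDE fails in $\Y$.
\end{proof}

\begin{lemma}\label{lem:rules}
Suppose that $\X$ is strict and $\varepsilon>0$. Then $X\subseteq Y$, and the following hold for rules of size at most $N$ with constants from $V$.
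\begin{itemize}
\item[(i)] Every rule violated by $X$ is violated by $Y$.
\item[(ii)] Every frontier-guarded rule satisfied by $X$ is satisfied by $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\bar x=x_1\dots x_d$. Every block $i$ of the family has positive probability, and the profile of $\bar x^i$ is $i$ itself. By Lemma~\ref{lem:group}(i),
\begin{equation}\label{eq:support}
Y=\{h\bar c\mid h\in H,\ \bar c\text{ is a local $d$-tuple},\ \im(\bar c)\subseteq X\}.
\end{equation}
Taking tuples of constants gives $X\subseteq Y$.

(i) Suppose that in $X$ the formula $\alpha(\bar v)$ holds and $\beta(\bar v)$ fails. Then $\alpha(\bar v)$ holds in $Y$. If $\beta(\bar v)$ held in $Y$, at most $N$ rows would witness it. By Lemma~\ref{lem:group}(iv), some map $B\to V$ fixes $V$ and sends these rows into $X$. Since $\beta$ is existential and positive, $\beta(\bar v)$ would hold in $X$, a contradiction.

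(ii) Suppose that $X$ satisfies the frontier-guarded rule $\forall\bar\xi(\alpha\to\beta)$, and fix an assignment that satisfies $\alpha$ in $Y$. By Lemma~\ref{lem:group}(iv), $\alpha$ is also satisfiable in $X$. If $\beta$ is a sentence, it therefore holds in $X$, and hence in $Y$.

Otherwise, the atom of $\alpha$ that contains the free variables of $\beta$ is matched to a row $h\bar x^i$. The values of these variables form a tuple $h\bar a$, where $\bar a$ consists of entries of $\bar x^i$. Let $\bar v\in\im(\bar a)$, and extend it to a member of $\im(\bar x^i)$. Lemma~\ref{lem:group}(iv) gives a map that fixes $V$, sends all the rows matched by $\alpha$ into $X$, and sends $h\bar a$ to $\bar v$. Thus $\beta(\bar v)$ holds in $X$ for every $\bar v\in\im(\bar a)$.

Write $\beta$ as $\exists\bar\eta\,\beta_0$, where $\beta_0$ is a conjunction of $R$-atoms and equalities. For each $\bar v\in\im(\bar a)$, choose witnesses $\bar\varphi(\bar v)$ for $\bar\eta$ in $V$. Substitute the columns $\bar a$ and $\bar\varphi(\bar a)$ into $\beta_0$. Each equality becomes a true equality of columns, and each $R$-atom becomes a local tuple whose image is contained in $X$. By \eqref{eq:support}, and because $h$ fixes the constants, $h\bar\varphi(\bar a)$ witnesses $\beta(h\bar a)$ in $Y$.
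\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\varepsilon=0$, every tuple of variables is uniformly distributed on an orbit. Hence $Y$ is uniform and $\Y$ is the uniform distribution on it, so Lemma~\ref{lem:atoms} gives (i). For (ii), the weights in Definition~\ref{def:team} are rational, and INDs are frontier-guarded rules of size two. The claim follows from Lemmas~\ref{lem:atoms} and~\ref{lem:rules}.
\end{proof}

\section{Simulating FD+MI implication with FD+IND implication}\label{sec:simulation}

A valuation is \emph{symmetric} if $\mu(E)$ depends only on $|E|$. A class $\mathcal C$ of valued teams is \emph{rich} if every team has a symmetric valuation with which it belongs to $\mathcal C$. All the classes of Example~\ref{ex:classes} are rich, as is seen by giving all rows the same weight.

\begin{theorem}\label{thm:rich}
Let $\mathcal C$ be rich, and let $\Sigma\cup\{\sigma\}$ be a finite set of FDs, MIs, and MDEs. Then $\Sigma\models_{\mathcal C}\sigma$ if and only if $\Sigma\models\sigma$.
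\end{theorem}

\begin{proof}
In a uniform team $Y$, the event $[\bar x\in Z]$ has $|Z|\,|Y|/|Y(\bar x)|$ rows for each $Z\subseteq Y(\bar x)$. Under any symmetric valuation of $Y$, it follows that $\bar x\approx\bar y$ holds iff $Y(\bar x)=Y(\bar y)$, and $\bar x\approx^*\bar y$ holds iff $|Y(\bar x)|=|Y(\bar y)|$. Hence all symmetric valuations of $Y$ satisfy the same atoms. If any valued team satisfies $\Sigma$ and violates $\sigma$, then Theorem~\ref{thm:main}(i) yields such a team in every rich class. Both $\mathcal C$ and the class of probabilistic teams are rich.
\end{proof}

In particular, the axioms and the polynomial-time algorithm of \cite{hirvonen} for FDs, unary MIs, and unary MDEs apply to every rich class. This removes the cancellativity assumption from the corresponding theorem of \cite{semirings}. Taking $\mathcal C$ to be the class of relations extends the simulation theorem of \cite{hirvonen} to all arities.

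\begin{corollary}
Let $\Sigma$ be a finite set of FDs and MIs, and obtain $\Sigma^*$ by replacing each $\bar x\approx\bar y$ with $\bar x\subseteq\bar y$ and $\bar y\subseteq\bar x$.
\begin{itemize}
\item[(i)] For an FD $\sigma$, we have $\Sigma\models\sigma$ iff $\Sigma^*$ implies $\sigma$ over finite relations.
\item[(ii)] We have $\Sigma\models\bar x\approx\bar y$ iff $\Sigma^*$ implies $\bar x\subseteq\bar y$ and $\bar y\subseteq\bar x$ over finite relations.
\end{itemize}
\end{corollary}

A single Armstrong relation serves all these semantics.

\begin{corollary}
For every finite set $\Sigma$ of FDs, MIs, and MDEs over $D$, there is a team $Y$ that satisfies, under every symmetric valuation, exactly those FDs, MIs, and MDEs $\sigma$ over $D$ for which $\Sigma\models\sigma$.
\end{corollary}

\begin{proof}
Up to equivalence, there are finitely many atoms over $D$. By Theorem~\ref{thm:rich}, each atom $\sigma_j$ that is not implied fails in some relation $X_j$ that satisfies $\Sigma$. Consider the direct product $\prod_jX_j^{n_j}$, where all $n_j\geq 1$, as a relation. An FD or an MI holds in it iff it holds in every factor. An MDE $\bar x\approx^*\bar y$ holds in it iff
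\[
\sum_jn_j\bigl(\log|X_j(\bar x)|-\log|X_j(\bar y)|\bigr)=0.
\]
For an implied MDE, all the coefficients are zero. For any other MDE, the equation defines a hyperplane. Choose the integers $n_j$ outside these finitely many hyperplanes, and apply Theorem~\ref{thm:main}(i) to the product. As shown above, all symmetric valuations of the resulting team satisfy the same atoms.
\end{proof}

\section{The implication problem with INDs and frontier-guarded rules}\label{sec:ind}

\subsection{Strict monotonicity and the cycle rule}

\begin{theorem}\label{thm:strict}
Let $\Sigma$ be a finite set of FDs, INDs, MIs, MDEs, and frontier-guarded rules. Let $\sigma$ be an MI, an MDE, or an arbitrary rule. Then $\Sigma\models\sigma$ if and only if every strict valued team that satisfies $\Sigma$ satisfies $\sigma$.
\end{theorem}

\begin{proof}
Probabilistic teams are strict. Conversely, take a strict counterexample, with $V$ containing all the constants of $\Sigma\cup\{\sigma\}$. If $N\geq 2$ bounds the sizes of the rules involved, Theorem~\ref{thm:main}(ii) gives a probabilistic counterexample.
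\end{proof}

For MIs as premises and rules as conclusions, valuations can be eliminated altogether. For events of a team $X$, write $E\sim_\Sigma F$ if $E=[\bar x\in Z]$ and $F=[\bar y\in Z]$ for some $Z$, where $\bar x\approx\bar y$ or $\bar y\approx\bar x$ is in $\Sigma$. We say that $X$ obeys the \emph{cycle rule} for $\Sigma$ if, for all $k\geq 0$,
\[
E_0\subseteq F_0\sim_\Sigma E_1\subseteq F_1\sim_\Sigma\dots\sim_\Sigma E_k\subseteq F_k\sim_\Sigma E_0
\quad\text{implies}\quad E_j=F_j\text{ for all }j.
\]
This has the form of the cycle rules of \cite{ckv,hirvonen}, with events in place of variables.

\begin{corollary}
Let $\Sigma$ be a finite set of FDs, INDs, MIs, and frontier-guarded rules, and let $\sigma$ be a rule. Then $\Sigma\models\sigma$ iff $\sigma$ holds in every team that obeys the cycle rule for $\Sigma$ and satisfies the members of $\Sigma$ other than its MIs.
\end{corollary}

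\begin{proof}
The support of a probabilistic model of $\Sigma$ obeys the cycle rule, since a proper inclusion would make the probability increase around the cycle. Conversely, suppose that $X$ obeys the cycle rule. Let $\preceq$ be the transitive closure of the union of $\subseteq$ and $\sim_\Sigma$, and let $\mu(E)=\{F\mid E\preceq F\preceq E\}$. If $E\subsetneq F\preceq E$, then merging consecutive inclusions and inserting trivial ones gives a violation of the cycle rule. Hence $(X,\mu)$ is strict. It satisfies the MIs of $\Sigma$, so Theorem~\ref{thm:strict} applies.
\end{proof}

\subsection{Necessity of the assumptions}

We first show that strictness is needed when INDs are present.

\begin{example}\label{ex:cycle}
Let $\Sigma$ consist of
\[
\dep(xz,x'),\quad xzx'\approx yzy',\quad xy\approx x'y',\quad\dep(u),\quad u\approx u',\quad xyuu'\subseteq xyx'y'.
\]
Then $\Sigma\models\dep(x,y)$. Indeed, the first two atoms give a function $f$ such that $x'=f(x,z)$ and $y'=f(y,z)$ in every row. The event $x=y$ is therefore contained in the event $x'=y'$. By the third atom and the cycle rule, the two events are equal. The next two atoms force $u=u'$ in every row. By the IND, every value of $xy$ then occurs in a row with $x'=y'$. Hence $x=y$ in every row.

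Now let $X$ have one row for each $(x,y,z)\in\{0,1\}^3$, with $x'=x\wedge z$, $y'=y\wedge z$, and $u=u'=0$. As a relation, $X$ satisfies $\Sigma$ and violates $\dep(x,y)$.
\end{example}

This determines the monoids that behave like probabilities. As in \cite{hiv}, a monoid is \emph{weakly cancellative} if $k+l=k$ implies $l=0$.

\begin{corollary}
Let $K$ be a nontrivial positive commutative monoid. Implication for FDs, INDs, MIs, and MDEs is the same over $K$-teams and probabilistic teams if and only if $K$ is weakly cancellative.
\end{corollary}

\begin{proof}
Suppose that $K$ is weakly cancellative. Write $k\leq k'$ if $k'=k+l$ for some $l$. By positivity and weak cancellativity, this is a partial order under which all $K$-teams are strict. By Theorem~\ref{thm:strict}, probabilistic implications hold over $K$. Conversely, by Theorem~\ref{thm:main}(ii), a probabilistic counterexample can be assumed to have rational weights. Scale them to integers $n_s$, and give the row $s$ the weight $n_sk$ for a fixed $k\neq 0$. The map $n\mapsto nk$ is injective, so this $K$-team satisfies the same atoms.

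Suppose instead that $k+l=k$ with $l\neq 0$, so that also $k\neq 0$. In the team $X$ of Example~\ref{ex:cycle}, give the weight $k$ to the rows with $z=1$ and the weight $l$ to the others. Every value of $xy$ and of $x'y'$ then has total weight $k$, and $xzx'\approx yzy'$ holds by symmetry. This $K$-team satisfies $\Sigma$ and violates $\dep(x,y)$.
\end{proof}

The restriction to frontier-guarded premises cannot simply be dropped either. The \emph{relational independence atom} $\bar x\perp\bar y$ states that $X(\bar x\bar y)=X(\bar x)\times X(\bar y)$. It is a rule whose conclusion depends on two rows.

\begin{proposition}
There are a finite set $\Sigma$ of FDs, INDs, unary MIs, and two relational independence atoms, and an FD $\sigma$, such that $\Sigma\models\sigma$ but some strict valued team satisfies $\Sigma$ and violates $\sigma$.
\end{proposition}

\begin{proof}
Let $T=\{0,1\}^3$. Take a variable $x_\varphi$ for each $\varphi\colon T\to\{0,1\}$, and identify subsets of $T$ with their characteristic functions. Let $y_1,y_2,y_3$ be the variables of the three projections, and fix distinct $a,b,c,e\in T$. The set $\Sigma$ consists of
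\begin{itemize}
\item[(i)] $y_1\perp y_2$, $y_1y_2\perp y_3$, and $\dep(y_1y_2y_3,x_\varphi)$ for all $\varphi$;
\item[(ii)] $x_{\varphi_1}x_{\varphi_2}x_{\varphi_3}x_{\varphi(\varphi_1,\varphi_2,\varphi_3)}\subseteq y_1y_2y_3x_\varphi$ for all $\varphi,\varphi_1,\varphi_2,\varphi_3$;
\item[(iii)] $x_{\{a\}}\approx x_{\{b\}}$ and $x_{\{a,c\}}\approx x_{\{b,c,e\}}$.
\end{itemize}
Let $\sigma$ be $\dep(x_{\{e\}})$.

Let $X$ have one row for each $s\in T$, in which $x_\varphi$ has the value $\varphi(s)$. Set $\mu(E)=2|E|$, except that $\{a,c\}$ and $\{b,c,e\}$ get the value $5$ and their complements get the value $11$. Each exception changes a value by one, and the two sets in each pair are incomparable, so $\mu$ is strictly monotone. The valued team $(X,\mu)$ satisfies $\Sigma$ and violates $\sigma$.

Now let a probabilistic team with support $Y$ satisfy $\Sigma$. By (ii), the three variables $y_j$ have the same set $W$ of values. By (i), we have $Y(y_1y_2y_3)=W^3$, and each $x_\varphi$ is given by an operation $\varphi^W\colon W^3\to W$. The map $\varphi\mapsto\varphi^W$ preserves projections, and by (ii) it preserves composition. The operations on $W$ obtained from $\wedge$, $\vee$, and $\neg$ therefore satisfy all three-variable identities of the two-element Boolean algebra. Thus $W$ is a finite Boolean algebra, and in each row $s$, the map $E\mapsto s(x_E)$ is a Boolean homomorphism.

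Let $\nu(E)$ be the expected number of atoms of $W$ below the value of $x_E$. Then $\nu$ is additive. By (iii), $\nu\{a\}=\nu\{b\}$ and $\nu\{a,c\}=\nu\{b,c,e\}$, so $\nu\{e\}=0$. Hence $x_{\{e\}}$ is the least element of $W$ in every row, and $\sigma$ holds.
\end{proof}

\section{Conclusion}

For FDs, MIs, and MDEs of arbitrary arity, finite probability distributions, finite relations, and arbitrary valued teams realize the same sets of atoms, and so they have the same implication problem. When INDs and frontier-guarded rules are added as premises, probabilistic implication is implication over strict valued teams. Additivity begins to matter when relational independence atoms are also allowed. We close with three questions:
\begin{itemize}
\item[(i)] How large must a probabilistic counterpart be?
\item[(ii)] With INDs, how many different implication problems arise from monoids that are not weakly cancellative?
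\item[(iii)] Is there a nonadditive semantics that gives the probabilistic implication problem when probabilistic independence is included?
\end{itemize}

Regarding the first question, the counterparts of Theorem~\ref{thm:main} can be found by exhaustive search, but our proof gives no useful bound on their size. For the second, we have shown only that none of these problems is the probabilistic one. The third calls for a different construction. Probabilistic independence implies relational independence of the support, so the last proposition suggests that a suitable semantics would have to retain some of the cancellation laws of comparative probability.

\begin{thebibliography}{99}

\bibitem{abo} K.~Auinger, J.~Bitterlich, and M.~Otto. Finite approximation of free groups I: The $F$-inverse cover problem. \emph{Adv. Math.} (2025). arXiv:2208.03273.

\bibitem{baget} J.-F.~Baget, M.~Lecl\`ere, M.-L.~Mugnier, and E.~Salvat. On rules with existential variables: Walking the decidability line. \emph{Artif. Intell.} 175 (2011), 1620--1654.

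\bibitem{cy} T.~H.~Chan and R.~W.~Yeung. On a relation between information inequalities and group theory. \emph{IEEE Trans. Inf. Theory} 48 (2002), 1992--1995.

\bibitem{cv} A.~K.~Chandra and M.~Y.~Vardi. The implication problem for functional and inclusion dependencies is undecidable. \emph{SIAM J. Comput.} 14 (1985), 671--677.

\bibitem{steiner} Coherent EPPA for partial and complete Steiner triple systems. Preprint, arXiv:2612.48195.

\bibitem{ckv} S.~S.~Cosmadakis, P.~C.~Kanellakis, and M.~Y.~Vardi. Polynomial-time implication problems for unary inclusion dependencies. \emph{J. ACM} 37 (1990), 15--46.

\bibitem{durand} A.~Durand, M.~Hannula, J.~Kontinen, A.~Meier, and J.~Virtema. Probabilistic team semantics. In \emph{FoIKS 2018}. arXiv:1803.02180.

\bibitem{fh} N.~Friedman and J.~Y.~Halpern. Plausibility measures and default reasoning. \emph{J. ACM} 48 (2001), 648--685.

\bibitem{gradel} E.~Gr\"adel. On the restraining power of guards. \emph{J. Symb. Log.} 64 (1999), 1719--1742.

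\bibitem{hannula} M.~Hannula. Conditional independence on semiring relations. In \emph{ICDT 2024}. arXiv:2310.01910.

\bibitem{facets} M.~Hannula, \AA.~Hirvonen, J.~Kontinen, V.~Kulikov, and J.~Virtema. Facets of distribution identities in probabilistic team semantics. In \emph{JELIA 2019}. arXiv:1812.05873.

\bibitem{hiv} M.~Hannula, T.~Ismikhanov, and J.~Virtema. Dichotomy for axiomatising inclusion dependencies on $K$-databases. 2026. arXiv:2602.18390.

\bibitem{hv} M.~Hannula and J.~Virtema. Tractability frontiers in probabilistic team semantics and existential second-order logic over the reals. \emph{Ann. Pure Appl. Log.} 173 (2022). arXiv:2012.12830.

\bibitem{hl} B.~Herwig and D.~Lascar. Extending partial automorphisms and the profinite topology on free groups. \emph{Trans. Amer. Math. Soc.} 352 (2000), 1985--2021.

\bibitem{hirvonen} M.~Hirvonen. The implication problem for functional dependencies and variants of marginal distribution equivalences. \emph{ACM Trans. Comput. Log.} 25 (2024). arXiv:2312.03579.

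\bibitem{semirings} M.~Hirvonen. Implication problems over positive semirings. In \emph{FoIKS 2026}. Extended version, arXiv:2510.08112.

\bibitem{kl} J.~Kellendonk and M.~V.~Lawson. Partial actions of groups. \emph{Int. J. Algebra Comput.} 14 (2004), 87--114.

\bibitem{kps} C.~H.~Kraft, J.~W.~Pratt, and A.~Seidenberg. Intuitive probability on finite sets. \emph{Ann. Math. Statist.} 30 (1959), 408--419.

\bibitem{mitchell} J.~C.~Mitchell. The implication problem for functional and inclusion dependencies. \emph{Inf. Control} 56 (1983), 154--173.

\bibitem{otto} M.~Otto. Amalgamation and symmetry: From local to global consistency in the finite. arXiv:1709.00031.

\bibitem{wong} S.~K.~M.~Wong, Y.~Y.~Yao, P.~Bollmann, and H.~C.~B\"urger. Axiomatization of qualitative belief structure. \emph{IEEE Trans. Syst. Man Cybern.} 21 (1991), 726--734.

\end{thebibliography}

\end{document}
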